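# The optimal radius of Condorcet-type criteria for the linear ordering problem with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condorcet-type criteria fix the order of two candidates when their majority comparison lies on no directed cycle. Kawashima and Sukegawa proved such a criterion for the linear ordering problem with ties (`LOPT`). We determine how far it can be strengthened by ignoring long cycles. We use the majority graph in which a pair is joined in both directions unless a strict order is its unique best relation. Let $R$ be the ratio of the largest to the smallest positive loss on a pair, and let $j\ge2$ be an integer. If $R\le\cot^2\frac{\pi}{2j}$, then every optimal solution respects each one-way arc that lies on no cycle of length at most $2j-1$, whatever the number of candidates. For every larger $R$ we construct a counterexample. For the Kemeny rule with $m$ voters, with or without ties, the critical cycle length is $\pi\sqrt{m/2}+O(1)$ for odd $m$ and $\frac{\pi}{2}\sqrt m+O(1)$ for even $m$.

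## 1. Introduction

The Kemeny rule [8] returns a ranking that is closest in total to the voters' rankings. It sometimes overrules a pairwise majority, because the majorities may form cycles. This study asks how long a cycle may be needed to account for such a decision.

### 1.1. Background

The Kemeny problem (`KP`) and its version with ties (`KPT`) are special cases of the linear ordering problem (`LOP`) and its version with ties (`LOPT`). Truchon [12] showed that Kemeny rankings respect the strongly connected components of the majority graph. Ando et al. [1] refined this result for the `LOP`, and Yoo and Escobedo [13] treated the `KPT`. Kawashima and Sukegawa [7] then proved the non-strict strong Condorcet criterion (`NSCC`) for the `LOPT`: an arc of the majority graph that lies on no cycle is respected by every optimal solution. They also gave a condition that forces ties.

These criteria fix no strict comparison inside a strongly connected component, although more is sometimes true. Milosz et al. [9] showed that a Kemeny ranking of three strict rankings reverses only arcs that lie on 3-cycles. They conjectured the same for every odd number $m$ of voters. Chindelevitch and Harutyunyan [4] proved this property for unweighted tournaments and refuted the conjecture for every odd $m\ge5$. These results leave open whether some other length, independent of the number of candidates, can replace three.

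### 1.2. Our contributions

1. For the `LOPT`, we strengthen the `NSCC` to a criterion about short cycles, where pairs with three equal weights are joined in both directions. The required length is $\pi\sqrt R+O(1)$, where $R$ is the ratio of the largest to the smallest positive loss. For every odd length we find the exact value of $R$ beyond which the criterion fails.

2. For the `KP` and the `KPT` with $m$ voters, we determine the required length up to an additive constant. The lower bound uses only three distinct rankings, all strict. The same bounds determine how far a Kemeny winner can be from another candidate in the majority graph.

We also show that the tie condition of [7] behaves differently. When every pair has a unique best relation, no bound $R>1$ allows it to be replaced by a weaker graph condition that is invariant under cloning other candidates.

### 1.3. Organization

Section 2 fixes the notation, and Section 3 presents the results with an example. Section 4 proves an inequality for cuts in a ranking, and Section 5 contains the remaining proofs. Sections 6 and 7 cover related work and open questions.

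## 2. Preliminaries

### 2.1. The linear ordering problem with ties

Let $V$ be a set of $n$ candidates. A *ranking* $\sigma$ is a weak order $\succsim_\sigma$ on $V$, with strict part $\succ_\sigma$ and ties $\sim_\sigma$. It is *strict* if it ties no two distinct candidates. We reserve $\pi$ for the circle constant.

An instance $W$ of the `LOPT` assigns real weights $w^\succ_{xy}$, $w^\succ_{yx}$ and $w^\sim_{xy}$ to the three relations on each pair $\{x,y\}$. An optimal solution maximizes the total weight $f_W(\sigma)$ of the relations it selects. In the `LOP`, only strict rankings and the two strict relations are considered.

A relation is *best* if it has the largest weight on its pair. The *loss* of a relation is this largest weight minus its own weight. A pair is *null* if all its losses are zero.

**Definition 1 (Spread).** The *spread* of $W$ is the largest loss divided by the smallest positive loss, both taken over all pairs. It is $1$ if all pairs are null.

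### 2.2. Majority graphs and the local criterion

**Definition 2 (Weak majority graph).** The directed graph $D_W$ on $V$ contains the arc $(x,y)$ unless $y\succ x$ is the unique best relation on $\{x,y\}$. An arc is *one-way* if its reverse is absent. We write $d_W(x,y)$ for the distance from $x$ to $y$ in $D_W$, which may be infinite.

The graph $H_W$ of [7] is obtained from $D_W$ by deleting both arcs of every null pair. The `NSCC` states that if an arc $(u,v)$ of $H_W$ joins distinct strongly connected components, then $u\succ_\sigma v$ for every optimal $\sigma$.

A component of $H_W$ is *tie-dominant* if the tie is a best relation on each of its pairs. The tie property of [7] implies that every optimal solution ties each pair in such a component whose unique best relation is the tie.

**Definition 3 (Local Condorcet criterion).** Let $\ell\ge1$ be an integer. An instance satisfies the *local Condorcet criterion of radius $\ell$*, written $\mathtt{LCC}(\ell)$, if
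$$d_W(v,u)>\ell\quad\Longrightarrow\quad u\succ_\sigma v\ \text{ for every optimal }\sigma .$$

The hypothesis says that $(u,v)$ is a one-way arc lying on no cycle of length at most $\ell+1$. If there is no null pair, the `NSCC` is $\mathtt{LCC}(n-1)$.

Null pairs must be retained here. Give weight $1$ to the relations $x_1\succ x_2,\dots,x_{n-1}\succ x_n,\ x_n\succ x_1$ and weight $0$ to all others. The spread is $1$ and $x_1\succ\dots\succ x_n$ is optimal, but the distance from $x_1$ to $x_n$ in $H_W$ is $n-1$.

A path $(x_0,\dots,x_\ell)$ of $D_W$ is *$\sigma$-forward* if $x_0\succsim_\sigma\dots\succsim_\sigma x_\ell$.

### 2.3. The Kemeny rule

Suppose that $m$ voters submit rankings, and that $p_{xy}$ of them place $x$ strictly above $y$. Put
$$\mu_{xy}=m-2p_{yx}.$$
The `KPT` minimizes the total Kemeny–Snell distance to the voters. Each voter contributes $2$ for a pair ordered oppositely and $1$ for a pair tied in exactly one of the two rankings. The cost of $\sigma$ on $\{x,y\}$ is therefore
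$$p_{xy}+p_{yx}+\mu_{xy}\mathbf 1[y\succ_\sigma x]+\mu_{yx}\mathbf 1[x\succ_\sigma y].\tag{1}$$
Negating these costs gives an `LOPT` instance $W$. In the `KP`, the votes and the output are strict.

For distinct $x,y,z$ we have
$$\mu_{xy}+\mu_{yx}\ge0,\qquad \mu_{zx}+\mu_{xy}\le m+\mu_{zy}.\tag{2}$$
The second inequality holds because a voter with $y\succ z$ has $y\succ x$ or $x\succ z$.

By (1) and (2), $(x,y)$ is an arc of $D_W$ exactly when $\mu_{xy}\ge0$, that is, when at least half of the voters have $x\succsim y$. For odd $m$ there is no null pair, so $D_W=H_W$.

## 3. Main results

Our first result shows that only short cycles matter.

**Theorem 1 (Local criterion).** Let $j\ge2$ be an integer, and let $W$ be an `LOPT` or `LOP` instance of spread at most $\cot^2\frac{\pi}{2j}$. If $\sigma$ is optimal and $v\succsim_\sigma u$, then $D_W$ has a $\sigma$-forward path from $v$ to $u$ of length at most $2j-2$. In particular, $W$ satisfies $\mathtt{LCC}(2j-2)$.

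For $j=2,3,4$ the thresholds are $1$, $3$ and $3+2\sqrt2$. Every threshold is exact, whether the comparison is overruled by a reversal or by a tie.

**Theorem 2 (Sharpness).** Let $j\ge2$ be an integer and let $R>\cot^2\frac{\pi}{2j}$. For each of (a) and (b), there is an `LOPT` instance of spread $R$, with a unique best relation on every pair and with candidates $u,v$ such that $d_W(v,u)=2j-1$, that has the stated property.

- **(a)** The unique optimal solution is strict, with $v$ first and $u$ last.
- **(b)** The unique optimal solution ties all candidates.

Statement (a) also holds for the `LOP`.

**Corollary 1.** For $R>1$, let $\rho(R)$ be the least $\ell$ such that every `LOPT` instance of spread at most $R$ satisfies $\mathtt{LCC}(\ell)$. Let $j\ge2$ be determined by $\cot^2\frac{\pi}{2j}<R\le\cot^2\frac{\pi}{2j+2}$. Then
$$\pi\sqrt R-3<2j-1\le\rho(R)\le 2j<\pi\sqrt{R+1}.$$

*Proof.* The inner inequalities follow from Theorems 1 and 2. Let $\gamma=\operatorname{arccot}\sqrt R$. Then $2j<\pi/\gamma\le2j+2$. The outer inequalities now follow from
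$$(R+1)^{-1/2}=\sin\gamma<\gamma<\tan\gamma=R^{-1/2}.\qquad\square$$

For the Kemeny rule, the transitivity of the votes gives a better constant than the spread alone. Define
$$K_m=\begin{cases}(m+1)/2&\text{if $m$ is odd},\\ (m+2)/4&\text{if $m$ is even}.\end{cases}$$

**Theorem 3 (Kemeny rule).**

- **(a)** Let $\sigma$ be optimal for a `KPT` or `KP` instance with $m$ voters. If $v\succsim_\sigma u$, then $D_W$ has a $\sigma$-forward path from $v$ to $u$ of length less than $\pi\sqrt{K_m}$.
- **(b)** If $K_m>3$, there are $m$ strict votes, of three distinct types, for which the `KP` and the `KPT` have the same unique optimal solution. Its first candidate $v$ and last candidate $u$ satisfy
$$d_W(v,u)>\pi\sqrt{K_m-2}-3.$$

Thus the optimal radius for $m$ voters is $\pi\sqrt{K_m}+O(1)$.

A *$k$-king* is a vertex that reaches every other vertex within $k$ steps. By Theorem 3, the least $k$ such that all Kemeny winners with $m$ voters are $k$-kings of $D_W$ is also $\pi\sqrt{K_m}+O(1)$. This gives one answer to the question in [7] about choice sets based on pairwise comparisons.

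We finally consider ties. To *clone* a vertex is to replace it by copies that are pairwise joined in both directions and inherit its other arcs. Cloning preserves the distances between the original candidates.

**Proposition 1.** Let $W$ have a unique best relation on every pair. Suppose that the tie is best on $\{u,v\}$ and that the component containing $u$ and $v$ is not tie-dominant. For every $R>1$, there is an instance $W'$ of spread at most $R$, again with unique best relations, such that:

- $D_{W'}$ arises from $D_W$ by cloning at most two candidates other than $u$ and $v$;
- no optimal solution of $W'$ ties $u$ and $v$.

**Example 1.** Let $V_0,\dots,V_5$ be disjoint sets of sizes $1,2,3,3,2,1$, each with a fixed internal order. Consider the following eleven votes.

| Voters | Ranking |
|---|---|
| 5 | $V_0\succ V_1\succ V_2\succ V_3\succ V_4\succ V_5$ |
| 3 | $V_4\succ V_5\succ V_2\succ V_3\succ V_0\succ V_1$ |
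| 3 | $V_5\succ V_3\succ V_4\succ V_1\succ V_2\succ V_0$ |

Here $V_k$ beats $V_{k+1}$ by a margin of $5$, and $V_b$ beats $V_a$ by a margin of $1$ whenever $b\ge a+2$. The sizes satisfy condition (5) below with $R=5$. The argument in Section 5.3 then shows that the first ranking is the unique Kemeny ranking. Its winner loses to the last candidate, and the shortest cycle through this arc has length six.

## 4. Cuts in a ranking

### 4.1. Lifting a cut

Fix a ranking $\sigma$ and distinct candidates $v\succsim_\sigma u$. Let $X_1\succ_\sigma\dots\succ_\sigma X_N$ be the consecutive tie classes from that of $v$ to that of $u$, and let $X$ be their union. An *interval* is a set $X_e\cup\dots\cup X_{e'}$ with $e\le e'$. It is a *prefix* if $e=1$.

For $S\subseteq X$ and an interval $I$, define
$$E(S,I)=\{(x,y):x\in I\cap S,\ y\in I\setminus S,\ x\succsim_\sigma y\}.$$
The *lift* of $(S,I)$ is the ranking obtained by placing $I\setminus S$ strictly above $I\cap S$ and keeping all other relations. It changes exactly the pairs $(x,y)\in E(S,I)$, each to $y\succ x$. It is strict if $\sigma$ is strict.

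For $x\in X$, let $d(x)$ be the length of a shortest $\sigma$-forward path from $v$ to $x$, or $\infty$ if there is none. Such paths stay in $X$. Put
$$S_k=\{x\in X:d(x)\le k\}.$$

**Observation 1.** If $x,y\in X$, $x\succsim_\sigma y$, $d(x)<\infty$ and $d(y)\ge d(x)+2$, then $y\succ x$ is the unique best relation on $\{x,y\}$.

Otherwise, the arc $(x,y)$ would give $d(y)\le d(x)+1$.

### 4.2. An angular inequality

The sets $S_k$ need not be prefixes, since candidates at different distances may be interleaved in $\sigma$. The next lemma handles every interleaving.

**Lemma 1.** Let $\varepsilon>0$ and $s,t\in[0,1]$. For $i=1,\dots,r$, let $0\le a_i\le p_i$, $0\le b_i\le q_i$ and $n_i=p_i+q_i$, where $p_1>0$ and $q_r>0$. Suppose that the following hold for all $1\le e\le e'\le r$:

- (A1) $\displaystyle\sum_{e\le i\le i'\le e'}(a_ib_{i'}-\varepsilon p_iq_{i'})\ge0$;
- (A2) $\displaystyle\sum_{i\le e}(p_i-a_i-sn_i)\ge0$;
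- (A3) $\displaystyle\sum_{i\ge e}(q_i-b_i-tn_i)\ge0$.

Then $\sqrt{(1-s)(1-t)}-\sqrt{st}\ge\sqrt\varepsilon$.

*Proof.* Suppose that $a_{i+1}b_i\ge\varepsilon p_{i+1}q_i$ for some $i<r$. Merge the indices $i$ and $i+1$ by adding their values of $a,b,p,q$. Each sum in (A1) that contains the merged index increases by $a_{i+1}b_i-\varepsilon p_{i+1}q_i\ge0$. All other hypotheses are inherited. By repeating this step, we may assume that
$$a_{i+1}b_i<\varepsilon p_{i+1}q_i\qquad\text{for all }i<r.$$

Together with $p_1,q_r>0$, this shows that all $p_i$ and $q_i$ are positive. Put $\alpha_i=a_i/p_i$ and $\beta_i=b_i/q_i$. Condition (A1) with $e=e'=i$ gives $\alpha_i\beta_i\ge\varepsilon$, whereas $\alpha_{i+1}\beta_i<\varepsilon$. Hence $(\alpha_i)$ is decreasing and $(\beta_i)$ is increasing.

We next find numbers $\lambda_i\ge0$ such that
$$s=\lambda_i(1-\alpha_i)\ \text{ for all }i,\qquad \sum_i(p_i-\lambda_in_i)\ge0 .$$
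If $s=0$, take $\lambda_i=0$. If $s>0$, then (A2) gives $\alpha_1<1$, so all $\alpha_i<1$, and we take $\lambda_i=s/(1-\alpha_i)$. The multipliers $1/(1-\alpha_i)$ are positive and decreasing. Summation by parts and (A2) therefore give
$$\sum_i(p_i-\lambda_in_i)=\sum_i\frac{p_i-a_i-sn_i}{1-\alpha_i}\ge0 .$$

Symmetrically, (A3) and the monotonicity of $(\beta_i)$ give numbers $\kappa_i\ge0$ with $t=\kappa_i(1-\beta_i)$ and $\sum_i(q_i-\kappa_in_i)\ge0$. Adding the two inequalities yields
$$\sum_in_i(1-\lambda_i-\kappa_i)\ge0.$$
Thus $\lambda_i+\kappa_i\le1$ for some $i$. Dropping this index, we obtain
$$1-s\ge\alpha+\kappa(1-\alpha),\qquad 1-t\ge\beta+\lambda(1-\beta).$$
By the Cauchy–Schwarz inequality,
$$\sqrt{(1-s)(1-t)}\ge\sqrt{\alpha\beta}+\sqrt{\lambda\kappa(1-\alpha)(1-\beta)}\ge\sqrt\varepsilon+\sqrt{st}.\qquad\square$$

For $\varphi:X\to[0,1]$, define its *angle* $\theta(\varphi)\in[0,\pi/2]$ by
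$$\sin^2\theta(\varphi)=\min_{P\text{ a prefix}}\ \frac1{|P|}\sum_{x\in P}\varphi(x).$$

**Lemma 2.** Let $S\subseteq X$ with $v\in S$ and $u\notin S$, and let $0<\delta<\pi/2$. Let $\varphi,\psi:X\to[0,1]$ satisfy $\varphi\le\mathbf 1_S\le\psi$. Suppose that
$$\sum_{(x,y)\in E(S,I)}\Big((1-\varphi(x))\,\psi(y)-\sin^2\delta\Big)\ge0\tag{3}$$
for every interval $I$. Then $\theta(\psi)\ge\theta(\varphi)+\delta$.

*Proof.* Put $s=\sin^2\theta(\varphi)$ and $t=\cos^2\theta(\psi)$. Then $t$ is the largest average of $1-\psi$ over a prefix. Let $X_1\cup\dots\cup X_r$ be the longest prefix attaining it. Every shorter prefix has average at most $t$. Hence $1-\psi$ has average at least $t$ on each interval $X_e\cup\dots\cup X_r$.

For $i\le r$, set
$$p_i=|X_i\cap S|,\quad q_i=|X_i\setminus S|,\quad a_i=\sum_{x\in X_i\cap S}(1-\varphi(x)),\quad b_i=\sum_{y\in X_i\setminus S}\psi(y).$$
The numbers $p_i-a_i$ and $q_i-b_i$ are the sums of $\varphi$ and of $1-\psi$ over $X_i$, respectively. Thus (A2) and (A3) hold, and (3) gives (A1) with $\varepsilon=\sin^2\delta$.

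We have $p_1>0$ because $v\in S$. If $t>0$, then (A3) gives $q_r>0$. If $t=0$, then $r=N$, and $q_r>0$ because $u\notin S$. Lemma 1 now yields
$$\sin(\theta(\psi)-\theta(\varphi))\ge\sin\delta.$$
Since $|\theta(\psi)-\theta(\varphi)|\le\pi/2$, the lemma follows. $\square$

## 5. Proofs of the main results

The upper bounds apply Lemma 2 repeatedly, using the fact that no angle exceeds $\pi/2$. The lower bounds use layers whose sizes follow a sine curve.

### 5.1. Proof of Theorem 1

Put $\delta=\frac{\pi}{2j}$ and $R=\cot^2\delta$, so that $1/(R+1)=\sin^2\delta$. Scale the weights so that all positive losses lie in $[1,R]$. We may assume $u\ne v$, and we use the notation of Section 4.1. Suppose for a contradiction that $d(u)\ge2j-1$.

Let $0\le k\le2j-2$, let $I$ be an interval, and consider the lift of $(S_k,I)$. A pair $(x,y)\in E(S_k,I)$ with $d(x)=k$ and $d(y)=k+1$ lowers the objective by at most $R$. By Observation 1, every other pair of $E(S_k,I)$ raises it by at least $1$. Since $\sigma$ is optimal,
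$$\sum_{(x,y)\in E(S_k,I)}\Big(\mathbf 1[d(x)=k,\ d(y)=k+1]-\sin^2\delta\Big)\ge0.\tag{4}$$

First take $k=0$. We have $S_0=\{v\}$, and $v\succsim_\sigma y$ for all $y\in X$. For each prefix $P$, inequality (4) gives
$$|P\cap S_1|\ge1+(|P|-1)\sin^2\delta>|P|\sin^2\delta .$$
Hence $\theta(\mathbf 1_{S_1})>\delta$.

For $k=2,4,\dots,2j-2$, inequality (4) is (3) with $S=S_k$, $\varphi=\mathbf 1_{S_{k-1}}$ and $\psi=\mathbf 1_{S_{k+1}}$. These $j-1$ applications of Lemma 2 give
$$\theta(\mathbf 1_{S_{2j-1}})>j\delta=\pi/2,$$
a contradiction. $\square$

### 5.2. Proof of Theorem 2

Let $V$ be partitioned into nonempty layers $V_0,\dots,V_L$ of sizes $n_0,\dots,n_L$. A pair $(x,y)\in V_a\times V_b$ with $a<b$ is *short* if $b=a+1$ and *long* otherwise. A ranking $\tau$ *inverts* this pair if $y\succ_\tau x$. Let $\operatorname{short}(\tau)$ and $\operatorname{long}(\tau)$ count the inverted pairs of each kind.

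We use layers that satisfy
$$(n_0+\dots+n_k)(n_{k+1}+\dots+n_L)<(R+1)\,n_kn_{k+1}\qquad(0\le k<L).\tag{5}$$

**Claim 1.** If $j\ge2$, $L=2j-1$ and $R>\cot^2\frac{\pi}{2j}$, then (5) has a solution in positive integers with $n_0=n_L=1$.

*Proof.* Put $\delta=\frac{\pi}{2j}$ and define
$$c_0=c_L=0,\qquad c_{2i-1}=c_{2i}=\sin(2i\delta)\quad(1\le i\le j-1).$$
Let $C_k=c_0+\dots+c_k$ and $\bar C_k=c_{k+1}+\dots+c_L$. Induction with the addition formulas gives
$$C_{2i-1}=2\sin^2(i\delta)\cot\delta,\qquad C_{2i}=\frac{2\sin(i\delta)\sin((i+1)\delta)}{\sin\delta}.$$
The total of the $c_k$ is thus $2\cot\delta$, and so
$$\bar C_{2i-1}=2\cos^2(i\delta)\cot\delta,\qquad \bar C_{2i}=\frac{2\cos(i\delta)\cos((i+1)\delta)}{\sin\delta}.$$
For $1\le k\le L-2$, it follows that
$$\frac{C_k\bar C_k}{c_kc_{k+1}}=\begin{cases}\cot^2\delta&\text{if $k$ is odd},\\ 1/\sin^2\delta&\text{if $k$ is even}.\end{cases}$$

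Take $n_0=n_L=1$ and $n_k=\lceil Qc_k\rceil$ for $0<k<L$, and let $Q\to\infty$. For $1\le k\le L-2$, the left side of (5) divided by $n_kn_{k+1}$ tends to the ratio above. For $k=0$ and $k=L-1$, it tends to $2\cot\delta/\sin2\delta=1/\sin^2\delta$. Every limit is at most $1+\cot^2\delta<R+1$, so (5) holds for large $Q$. $\square$

**Claim 2.** Suppose that (5) holds. Then every ranking $\tau$ satisfies either $\operatorname{long}(\tau)=\operatorname{short}(\tau)=0$ or $\operatorname{long}(\tau)<R\operatorname{short}(\tau)$.

*Proof.* Choose $x_k\in V_k$ uniformly and independently, and put $\eta_{ab}=\Pr[x_b\succ_\tau x_a]$ for $a<b$. If $x_b\succ_\tau x_a$, then $x_{k+1}\succ_\tau x_k$ for some $k$ with $a\le k<b$. Hence $\eta_{ab}\le\sum_{k=a}^{b-1}\eta_{k,k+1}$, and
$$\begin{aligned}\operatorname{long}(\tau)=\sum_{b\ge a+2}n_an_b\eta_{ab}&\le\sum_{k=0}^{L-1}\eta_{k,k+1}\Big(\sum_{a\le k<b}n_an_b-n_kn_{k+1}\Big)\\&\le R\sum_{k=0}^{L-1}n_kn_{k+1}\eta_{k,k+1}=R\operatorname{short}(\tau).\end{aligned}$$
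By (5), the last inequality is strict unless $\operatorname{short}(\tau)=0$. $\square$

We now prove the theorem. Take the layers of Claim 1, with $V_0=\{v\}$ and $V_L=\{u\}$. For (a), let $\sigma$ be a strict ranking with $V_0\succ_\sigma\dots\succ_\sigma V_L$. For (b), let $\sigma$ tie all candidates. Define the weights as follows.

- On each short pair and each pair inside a layer, the relation selected by $\sigma$ has weight $R$.
- On each long pair $(x,y)$, the relation $y\succ x$ has weight $1$.
- All other relations have weight $0$.

The spread is $R$, and every pair has a unique best relation. Every short pair is an arc of $D_W$ and no long pair is. Hence $d_W(v,u)=L=2j-1$.

Let $\tau\ne\sigma$. Let $z$ count the pairs that are short or lie inside a layer and on which $\tau$ differs from $\sigma$. Agreement on all such pairs would force $\tau=\sigma$ by transitivity, so $z\ge1$. Also $z\ge\operatorname{short}(\tau)$. Claim 2 gives
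$$f_W(\tau)-f_W(\sigma)=\operatorname{long}(\tau)-Rz<0 .$$
Thus $\sigma$ is the unique optimal solution. In case (a), discarding the tie weights gives the required `LOP` instance. $\square$

### 5.3. Proof of Theorem 3

Let $g=1$ for odd $m$ and $g=2$ for even $m$. Put $M=m+g$, so that $K_m=M/(2g)$. By parity, $\mu_{xy}\le-g$ whenever $(x,y)$ is not an arc of $D_W$.

**Part (a).** Assume $u\ne v$ and use the notation of Section 4.1. We first show that
$$\sum_{(x,y)\in E(S,I)}\mu_{xy}\ge0\tag{6}$$
for every $S\subseteq X$ and every interval $I$. Let $A$ be the part of this sum over pairs tied by $\sigma$, and let $B$ be the rest.

By (1), the lift changes the cost of a tied pair by $\mu_{xy}$. It changes the cost of a strictly ordered pair by $\mu_{xy}-\mu_{yx}$, which is at most $2\mu_{xy}$ by (2). Optimality therefore gives $A+2B\ge0$. Applying the same argument to each single class in $I$ and summing gives $A\ge0$. Adding the two inequalities proves (6).

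Next, put $h(v)=0$. For $y\in X$ with $1\le d(y)<\infty$, put
$$h(y)=\max\{\mu_{xy}+g:\ x\in X,\ x\succsim_\sigma y,\ d(x)=d(y)-1\}.$$
The predecessor of $y$ on a shortest forward path occurs in this maximum, so $0\le h(y)\le M$.

Let $x,y\in X$ satisfy $x\succsim_\sigma y$ and $d(y)=d(x)+1<\infty$. We claim that
$$\mu_{xy}+g\le\min\{M-h(x),\,h(y)\}.\tag{7}$$
The bound $h(y)$ holds by definition, and the other bound is clear if $x=v$. If $x\ne v$, let $z$ attain the maximum defining $h(x)$. Then $z\succsim_\sigma y$ and $d(y)=d(z)+2$, so $\mu_{zy}\le-g$ by Observation 1. By (2),
$$h(x)+\mu_{xy}+g=\mu_{zx}+\mu_{xy}+2g\le m+g=M.$$
This proves (7).

Put $\omega(x)=\sqrt{h(x)/(2M)}$. Since $\sqrt{h(x)}+\sqrt{M-h(x)}\le\sqrt{2M}$, inequality (7) implies
$$\mu_{xy}+g\le\sqrt{(M-h(x))\,h(y)}\le2M(1-\omega(x))\,\omega(y).\tag{8}$$
For $k\ge0$, define
$$\varphi_k(x)=\begin{cases}1&\text{if }d(x)<k,\\ \omega(x)&\text{if }d(x)=k,\\ 0&\text{if }d(x)>k.\end{cases}$$
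Then $\varphi_k\le\mathbf 1_{S_k}\le\varphi_{k+1}$. Define $\delta\in(0,\pi/2)$ by $\sin^2\delta=g/(2M)=1/(4K_m)$. Every $(x,y)\in E(S_k,I)$ satisfies
$$\mu_{xy}\le2M\Big((1-\varphi_k(x))\,\varphi_{k+1}(y)-\sin^2\delta\Big).$$
Indeed, this is (8) if $d(x)=k$ and $d(y)=k+1$. Otherwise the right side equals $-g$, and Observation 1 applies.

Together with (6), this verifies (3) for $S_k$, $\varphi_k$ and $\varphi_{k+1}$. Lemma 2 gives $\theta(\varphi_{k+1})\ge\theta(\varphi_k)+\delta$ for every integer $k$ with $0\le k<d(u)$. Hence $d(u)$ is finite, and
$$d(u)\le\frac{\pi}{2\delta}<\frac{\pi}{2\sin\delta}=\pi\sqrt{K_m}.$$

**Part (b).** Put $R=K_m-2>1$, and choose $j$ as in Corollary 1. Then $L=2j-1>\pi\sqrt R-3$. Take the layers of Claim 1, fix a strict order inside each layer, and consider the following rankings, listed from top to bottom:
$$\begin{aligned}\sigma_0&:\ V_0,V_1,\dots,V_L,\\ \sigma_1&:\ (V_{L-1},V_L),\ (V_{L-3},V_{L-2}),\ \dots,\ (V_0,V_1),\\ \sigma_2&:\ V_L,\ (V_{L-2},V_{L-1}),\ \dots,\ (V_1,V_2),\ V_0.\end{aligned}$$
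Let $m_i$ voters submit $\sigma_i$, where
$$m_0=\frac{m-g}2,\qquad m_1+m_2=\frac{m+g}2,\qquad |m_1-m_2|\le1.$$

Each long pair is inverted by both $\sigma_1$ and $\sigma_2$, so the majority opposes $\sigma_0$ on it by a margin of $g$. Each short pair is inverted by exactly one of them, so the majority supports $\sigma_0$ on it by a margin of at least $m_0-1\ge gR$. Pairs inside a layer are ordered unanimously. In particular, the distance from $V_0$ to $V_L$ in $D_W$ is $L$.

Let $\tau\ne\sigma_0$ be strict, and suppose that it reverses $z$ pairs inside layers. Its cost exceeds that of $\sigma_0$ by at least
$$2\big(gR\operatorname{short}(\tau)-g\operatorname{long}(\tau)+mz\big).$$
This is positive by Claim 2, since $\operatorname{short}(\tau)$, $\operatorname{long}(\tau)$ and $z$ are not all zero.

Finally, let $\tau$ have a tie. Break its ties once by a fixed strict order and once by the reverse order. Since the votes are strict, (1) shows that the cost of $\tau$ is the average cost of the two resulting rankings. They are distinct, so this average exceeds the cost of $\sigma_0$. Thus $\sigma_0$ is the unique optimal solution of both problems. $\square$

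### 5.4. Proof of Proposition 1

We first show that, after possibly exchanging $u$ and $v$, the graph $D_W$ has a path $(u,a,v)$ or $(u,a,b,v)$ that contains a one-way arc.

Suppose that there is no such path. The absence of paths of the first kind shows that every other candidate has the same best relation to $u$ as to $v$. Let $A$, $T$ and $B$ be the sets of other candidates that are best placed above, tied with, and below $u$, respectively.

Consider an arc $(a,b)$ with $a\in T\cup B$ and $b\in T\cup A$. The path $(u,a,b,v)$ has no one-way arc, so $a,b\in T$ and $(b,a)$ is also an arc. Since every pair is joined by at least one arc, it follows that $T\cup\{u,v\}$ is a tie-dominant strongly connected component. This contradicts the hypothesis.

**Case 1: the path is $(u,a,v)$.** Replace $a$ by $Q$ clones. Give weight $1$ to the relation prescribed by the cloned graph on each pair, and weight $0$ to the other relations.

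The candidates $u$ and $v$ have different best relations to each clone, so a ranking that ties them loses at least $Q$. A ranking that ties all clones and gives every other candidate its best relation to them loses at most $n^2$. It suffices to take $Q>n^2$.

**Case 2: the path is $(u,a,b,v)$.** Replace each of $a$ and $b$ by $Q$ clones. Assign weights as in Case 1, except that the best relations on $\{u,a'\}$ and $\{b',v\}$ have weight $R$ for all clones $a'$ of $a$ and $b'$ of $b$.

For $z\in V\setminus\{a,b\}$, let $c_z$ be the least total loss on $\{z,a'\}$ and $\{z,b'\}$ among rankings that give $\{a',b'\}$ its best relation. Put $c=\sum_zc_z$. Tie each set of clones, give the two sets their best relation, and place each $z$ so as to attain $c_z$. This ranking loses at most $Qc+n^2$.

Now let $\tau$ tie $u$ and $v$, and write $\operatorname{loss}(x,y)$ for its loss on $\{x,y\}$. Its total loss is at least $Q^{-1}\sum_{a',b'}F(a',b')$, where
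$$F(a',b')=Q\operatorname{loss}(a',b')+\sum_{z\in V\setminus\{a,b\}}\big(\operatorname{loss}(z,a')+\operatorname{loss}(z,b')\big).$$

If $\operatorname{loss}(a',b')>0$, then $F(a',b')\ge Q$. Otherwise, $\tau$ loses $R$ on $\{u,a'\}$ or on $\{b',v\}$, because the three best relations along the path imply $u\succ v$. Since $c_u,c_v\le1$, we then have $F(a',b')\ge c+R-1$.

For large $Q$, the loss of $\tau$ is therefore at least $Q(c+R-1)>Qc+n^2$. Hence $\tau$ is not optimal. $\square$

## 6. Related work

The closest results are those of Milosz et al. [9] and Chindelevitch and Harutyunyan [4]. For a tournament with arc weights in $[1,\cot^2\frac{\pi}{2j}]$, Theorem 1 implies that every minimum-weight feedback arc set is a minimal hitting set of the cycles of length at most $2j-1$. The case $j=2$ is Theorem 2.1 of [4]. That case is closely related to the fact that the first vertex of an unweighted median order is a 2-king; see Havet and Thomassé [6].

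The counterexamples in [4] show that radius two fails for odd $m\ge5$. Theorem 3 shows that the radius is finite for every $m$ and determines its growth. For three strict votes, the radius two of [9] remains better than our general bound.

Several tools in our proofs are standard. Optimality conditions obtained by exchanging blocks within an interval go back to Younger [14]; see also the survey of Charon and Hudry [3]. Claim 2 is a fractional cycle-packing argument. Large sets of similar candidates are used, for example, by Conitzer [5]. The new ingredients are the angular inequality of Section 4.2, the splitting of each candidate in (8), and the matching layer sizes.

Other rules fix comparisons by testing the numerical weights. These include the 3/4-majority rule of Betzler et al. [2], the rules of Phung and Hamel [10], and the conditions of Stein et al. [11] for preorders. The local criterion uses only the majority graph and one number, either the spread or the number of voters.

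## 7. Concluding remarks

We showed that reachability in the weak majority graph can be replaced by reachability within $\pi\sqrt R+O(1)$ steps for the `LOPT`, and within $\pi\sqrt{K_m}+O(1)$ steps for the Kemeny rule. Neither bound can be lowered by more than an additive constant.

Two gaps remain. Corollary 1 leaves two possible values for $\rho(R)$, and choosing between them requires the exact spread at which a comparison at even distance can be overruled. For the Kemeny rule, we have not determined the exact radius for a given number of voters, such as five.
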